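# Co-Regularized Transfer from Many Sources Needs a Non-Monotone Penalty: Sharp Rates for Nearly Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-regularization fits a sparse target parameter and its contrasts with $K$ sources in one penalized program. We determine how accurate this program can be when its loss weights and coordinate-wise penalties are chosen freely. The setting is linear regression with Gaussian noise and nearly orthogonal designs. There are $n$ target samples, $m\ge n$ samples in each of $K\le p$ sources, $s\le\sqrt p$ active features, and contrasts of $\ell_1$ norm at most $h$.

If the penalties are nondecreasing in magnitude, as the Lasso, SCAD, MCP and $\ell_0$ penalties are, the best squared error of a global minimizer contains a new term $(s\log p/n)^{1/5}(h/\sqrt m)^{4/5}$. Our upper and lower bounds match up to constants. For $m=n$ and $K\ge s$, this error can exceed the minimax rate by a factor $s^{1/6}$, up to logarithms. Monotonicity is the cause: with an oscillating contrast penalty, the same program attains the minimax rate. The polynomial gap also occurs for certain i.i.d. sub-Gaussian designs with more features than observations.

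## 1 Introduction

Transfer learning for sparse regression is usually done in two steps. One fits a model to the pooled data and then corrects it on the target sample (Bastani, 2021; Li et al., 2022; Tian and Feng, 2023). With $N$ samples in total and a common covariate distribution, the squared error is of order $s\log p/N+(h\sqrt{\log p/n})\wedge h^2$.

Liu et al. (2025) proposed a one-step alternative, *Co-Regularization Transfer* (CoRT). It places the target parameter at the center and penalizes each source's contrast with it. The penalties may be convex or nonconvex, subject to five conditions, one of which is monotonicity. Their Theorem 1 states the squared error bound $s\log p/N+h\sqrt{\log p/N}$.

That bound cannot hold in general. At $h=s\sqrt{\log p/n}$ and $N\gg n$ it is $o(s\log p/n)$, which contradicts the minimax lower bound of Li et al. (2022). This comparison, however, concerns all estimators and says nothing specific about co-regularization. It leaves the following question:

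*How accurate can co-regularization be with the best possible weights and penalties?*

We answer it for the linear model in the regime $m\ge n$, $s\le\sqrt p$, $K\le p$. Our contributions are as follows.

- For nearly orthogonal designs, we prove a lower bound for every global minimizer, under all source weights and all monotone penalties. With many sources it can be polynomially larger than the minimax rate. One instance works for all these choices, and all its sources have the same parameter.
- We match the bound with an explicit nonconvex penalty. For these designs, monotone co-regularization is therefore minimax for every $h$ exactly when $K\lesssim(m/n)\log^2p$ or $s\lesssim(m/n)^2\log^2p$.
- We construct an oscillating contrast penalty that attains the two-step rate for all well-conditioned designs. Its tuning uses neither $s$ nor $h$.

Both design conditions require $n\ge p$. Section 4 extends the polynomial gap to an i.i.d. example with $p\gg N$.

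**Related Works.** Joint penalization of a parameter and its contrasts goes back to Gross and Tibshirani (2016) and Ollier and Viallon (2017), and Liu (2024) used it for transfer. Other joint methods add further operations to obtain their guarantees. He et al. (2024a) and Lim and Kolar (2026) average the fitted parameters and then debias. Li et al. (2024) impose score constraints, and He et al. (2024b) use constraints or data-dependent feature weights. Our lower bound shows that retuning a monotone penalty in the plain joint program cannot, by itself, reach the minimax rate.

The closest lower bounds concern other classes of penalized estimators. Zhang et al. (2017) construct an ill-conditioned design on which coordinate-separable penalties have bad *local* minima. Our bound concerns *global* minima and holds for orthogonal designs. Tian et al. (2026) prove lower bounds for regularized multi-task estimators in a model with contaminated tasks. Chakraborty and Maity (2026) study the cost of not knowing the source biases. Our instance has no contaminated task, and the penalties may depend on $s$ and $h$.

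We use several existing ideas. Minimizing out penalized contrasts gives a robust location loss (She and Owen, 2011; Duan and Wang, 2023). The lower bound uses a one-step version of the reflection coupling of Lindvall and Rogers (1986). Our monotone penalty combines a convex and a concave part, as in Fan and Lv (2014). Locating a mean coarsely and refining it with a periodic function appears in distributed estimation (Cai and Wei, 2024).

## 2 Co-Regularization with General Penalties

**Problem Setup.** For $k=0,\dots,K$ we observe

$$y^{(k)}=X^{(k)}(\beta+\delta^{(k)})+\xi^{(k)},\qquad \xi^{(k)}\sim\mathcal N(0,I_{n_k}),\qquad\delta^{(0)}=0 .$$

The noise vectors are independent, and the designs $X^{(k)}\in\mathbb R^{n_k\times p}$ are fixed except in Section 4. The target has $n_0=n$ samples, each source has $n_k=m$, and $N=n+Km$. For $h>0$, the parameter space is

$$\Theta(s,h)=\{\|\beta\|_0\le s,\ \max_k\|\delta^{(k)}\|_1\le h\}.$$

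Three noise levels appear throughout:

$$a=\sqrt{\frac{\log p}{n}},\qquad \tau=\frac1{\sqrt m},\qquad \varepsilon=\sqrt{\frac{\log p}{Km}} .$$

### 2.1 The Family of Estimators

**Definition 1** (Co-regularization). *A* configuration *consists of weights $w_1,\dots,w_K\ge0$ and even, lower semicontinuous penalties $P_0,\dots,P_K:\mathbb R\to[0,\infty)$ that vanish at zero. It is* monotone *if every $P_k$ is nondecreasing on $[0,\infty)$. A* solution *$\hat\beta$ is the $b$-component of a global minimizer of*

$$\frac{\|y^{(0)}-X^{(0)}b\|_2^2}{2n}+\sum_{j=1}^pP_0(b_j)+\sum_{k=1}^K\Big\{\frac{w_k\|y^{(k)}-X^{(k)}(b+d^{(k)})\|_2^2}{2m}+\sum_{j=1}^pP_k(d_j^{(k)})\Big\}.\tag{1}$$

**Remark 1.** CoRT is the case $w_k=1$, and weighting all observations equally gives $w_k=m/n$. Every penalty allowed by Condition 1 of Liu et al. (2025) is monotone. So are the ridge, bridge, capped $\ell_1$ and $\ell_0$ penalties. A configuration may depend on $s$, $h$ and the designs, but not on the responses. Remark 3 treats data-driven choices.

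### 2.2 An Oscillating Penalty

We first give the intuition. After the contrasts are minimized out, the sources create a well in the objective around their common parameter. To reduce the error per coordinate from $a$ to $a/\kappa$, the well needs curvature $\kappa$. Source noise spreads it over a width of at least $\tau$, however large $K$ is. Under a monotone penalty the well then has depth at least of order $\kappa\tau^2$, so it traps the estimate whenever the true contrast is below about $\sqrt\kappa\,\tau$. Balancing $sa^2/\kappa^2$ against $h\sqrt\kappa\,\tau$ gives

$$T=(sa^2)^{1/5}(h\tau)^{4/5}=\Big(\frac{s\log p}{n}\Big)^{1/5}\Big(\frac h{\sqrt m}\Big)^{4/5}.$$

A periodic penalty avoids the trap, because it charges nothing for moving from one trough to another.

**Definition 2** (Oscillating and truncated penalties). *Fix parameters with*

$$1\le\kappa\le a/\varepsilon,\qquad \mu\ge300(\tau+a/\kappa),\qquad A\ge900a.\tag{2}$$

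*Let $\Gamma(t)=t^2/(2\mu)$ for $|t|\le\mu$ and $\Gamma(t)=|t|-\mu/2$ otherwise. Let $\Omega$ be the $4\mu$-periodic function equal to $t^2/2$ for $|t|\le\mu$ and to $\mu^2-(2\mu-|t|)^2/2$ for $\mu\le|t|\le2\mu$. Put*

$$\rho_{\rm osc}(t)=A\Gamma(t)+\kappa\Omega(t),\qquad \rho_{\rm mon}(t)=A\Gamma(t)+\kappa\Omega(|t|\wedge2\mu).$$

*With $w=\kappa+A/\mu$ and $\lambda=3a+3w\varepsilon$, either function $\rho$ defines the configuration*

$$P_0(t)=\lambda|t|,\qquad P_k=\rho/K,\qquad w_k=p(w\mu/\varepsilon)^2/K\quad(k\ge1).$$

The function $\rho_{\rm mon}$ stops the wave at its first crest, so it is monotone.

**Remark 2.** If the source designs are exactly orthogonal, an equivalent configuration has $w_k=w/K$ and contrast penalties with a kink at zero. For $\rho_{\rm mon}$, each such penalty is a Lasso penalty plus an MCP, and it satisfies all of Condition 1 of Liu et al. (2025). Appendix C.1 gives the details.

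## 3 Theoretical Analysis

We state the assumptions and results here. All proofs are in the appendices.

**Assumption 1.** *$m\ge n$, $1\le s\le\sqrt p$, $1\le K\le p$, and $p$ exceeds an absolute constant.*

Write $\hat\Sigma_k=X^{(k)\top}X^{(k)}/n_k$.

**Assumption 2** (Well-conditioned designs). *$I/2\preceq\hat\Sigma_k\preceq2I$ for all $k$.*

Assumption 2 allows the Gram matrices to differ across tasks. It suffices for the upper bounds.

**Assumption 3** (Nearly orthogonal designs). *$\|\hat\Sigma_k-I\|_{\rm op}\le\eta:=1/(9spK)$ for all $k$.*

Assumption 3 implies Assumption 2 and restricted strong convexity. A lower bound under it therefore limits every guarantee that assumes only those properties.

The benchmark is

$$R^*=\frac{s\log p}N+\min\{sa^2,\ h^2,\ ha\}.$$

The next statement is the fixed-design form of Theorem 2 of Li et al. (2022).

**Proposition 1.** *Under Assumptions 1 and 2, for every estimator there is a parameter in $\Theta(s,h)$ at which $\|\hat\beta-\beta\|_2^2\gtrsim R^*$ with probability at least $1/2$.*

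### 3.1 Main Results for Monotone Penalties

**Theorem 1** (Lower bound). *There are absolute constants $c_0,C_0>0$ with the following property. Suppose Assumptions 1 and 3 hold, put $\Lambda=h^2\wedge T$, and suppose $\Lambda\ge C_0ha$. Then $\Theta(s,h)$ contains a parameter, with equal and $s$-sparse contrasts, such that for every finite set $\mathcal C$ of monotone configurations, with probability at least*

$$1-p^{-1/2}-|\mathcal C|\exp(-10h^2/\Lambda),$$

*every solution of every configuration in $\mathcal C$ satisfies $\|\hat\beta-\beta\|_2^2\ge c_0\Lambda$.*

**Remark 3.** The bound holds simultaneously over $\mathcal C$. It therefore covers cross-validation, and even an oracle that knows $\beta$, over as many as $\exp(5h^2/\Lambda)$ candidates. Discarding source $k$ amounts to setting $w_k=0$. So for fixed weights and penalties, every source-selection rule is covered once $h^2\ge K\Lambda$. This includes the majority vote of Liu et al. (2025).

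**Theorem 2** (Matching upper bound). *Under Assumptions 1 and 2, there is a monotone configuration, depending on $s$ and $h$, such that for every parameter in $\Theta(s,h)$, with probability at least $1-5/p$, all solutions satisfy*

$$\|\hat\beta-\beta\|_2^2\lesssim R^{\rm mon}:=\frac{s\log p}N+\min\{sa^2,\ h^2,\ ha+T\}.$$

### 3.2 Main Results for the Oscillating Penalty

**Theorem 3** (Oscillation removes the extra term). *Suppose Assumptions 1 and 2 hold. Use $\rho_{\rm osc}$ with $\kappa=\sqrt{Km/n}$, $\mu=300(\tau+\varepsilon)$ and $A=900a$. For every parameter in $\Theta(s,h)$, with probability at least $1-5/p$, all solutions satisfy*

$$\|\hat\beta-\beta\|_2^2\lesssim\frac{s\log p}N+\min\{h^2,\ ha\}.$$

This rate is minimax for $h\le sa$. For larger $h$, the target-only Lasso is minimax, and it is also a configuration.

Define the *risk* of a configuration as the infimum of those $R$ such that, at every parameter in $\Theta(s,h)$, all solutions have squared error at most $R$ with probability at least $2/3$.

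**Corollary 1** (The cost of monotonicity). *Under Assumptions 1 and 3, the smallest risk is of order $R^{\rm mon}$ over monotone configurations and of order $R^*$ over all configurations. Moreover,*

$$\sup_{h>0}\frac{R^{\rm mon}}{R^*}\asymp1\vee\min\Big\{\Big(\frac{Kn}{m\log^2p}\Big)^{1/5},\ \Big(\frac{sn^2}{m^2\log^2p}\Big)^{1/6}\Big\}.$$

Table 1: Squared $\ell_2$ error under Assumptions 1 and 3, for $a\le h\le sa$.

| Class of estimators | Best rate | Reference |
|---|---|---|
| All estimators | $s\log p/N+ha$ | Proposition 1, Theorem 3 |
| Program (1), monotone penalties | $s\log p/N+ha+h^2\wedge T$ | Theorems 1 and 2 |
| Program (1), unrestricted penalties | $s\log p/N+ha$ | Theorem 3 |

**Discussion.** The term $h^2\wedge T$ does not involve $K$. Once it dominates, further sources bring no improvement in rate. If the total source size $Km$ is fixed, $T$ grows like $K^{2/5}$. Thus splitting one homogeneous source into many pieces can make the best monotone co-regularization worse, although the data are unchanged.

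## 4 An Example with i.i.d. Covariates

Liu et al. (2025) assume i.i.d. sub-Gaussian covariates. The gap also appears in that setting.

**Corollary 2.** *Let $K=s$, $n=m=s^{11}$, $h=s^{1/6}/\sqrt n$ and $s^2\le p\le s^{20}$. Let the rows of all designs be i.i.d., centered and isotropic, with bounded sub-Gaussian norm, and independent of the noise. Suppose each row is supported either on the first $s^2$ coordinates or on the others. For large $s$, there is a parameter in $\Theta(s,h)$ with $s$-sparse contrasts such that, for each monotone configuration, with probability at least $0.99$ all solutions satisfy*

$$\|\hat\beta-\beta\|_2^2\gtrsim s^{1/3}/n .$$

For $p=s^2$ the support condition is vacuous, so standard Gaussian rows qualify. For $p=s^{20}\gg N$, take $\sqrt2(g,0)$ or $\sqrt2(0,g')$ with equal probability, where $g$ and $g'$ are standard Gaussian vectors.

In this example, the two-step bound $s\log p/N+ha$ of Tian and Feng (2023, Theorem 1) is of order $s^{1/6}\sqrt{\log s}/n$. The bound stated for CoRT is of order $\log s/n$. Hence no penalty in the CoRT class achieves the stated bound, and none matches the two-step method.

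## 5 Discussion

For nearly orthogonal designs, we have determined the best rate of co-regularization with and without monotone penalties. Monotonicity looks like a harmless regularity condition, but with many sources it costs a polynomial factor.

Some questions remain. We have not proved the lower bound for standard Gaussian designs with $p>n$, for non-separable penalties, or for other generalized linear models. Our upper bounds concern global minimizers. For orthogonal designs these come from $p$ one-dimensional piecewise quadratic problems, but for other designs we make no computational claim. The constants are large and have not been optimized.

## References

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science*, 67.

Cai, T. T. and Wei, H. (2024). Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms. *JMLR*, 25.

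Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics*, 51.

Fan, Y. and Lv, J. (2014). Asymptotic properties for combined $L_1$ and concave regularization. *Biometrika*, 101.

Gross, S. M. and Tibshirani, R. (2016). Data shared lasso: A novel tool to discover uplift. *Computational Statistics & Data Analysis*, 101.

He, Z., Sun, Y., Liu, J., and Li, R. (2024a). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153.

He, Z., Sun, Y., Liu, J., and Li, R. (2024b). AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. arXiv:2403.13565.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *JRSS B*, 84.

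Li, S., Zhang, L., Cai, T. T., and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *JASA*, 119.

Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.

Lindvall, T. and Rogers, L. C. G. (1986). Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14.

Liu, S. S. (2024). Unified transfer learning in high-dimensional linear regression. *AISTATS*.

Liu, S. S., Lin, H., Reimherr, M., and Li, R. (2025). Co-regularization enhances knowledge transfer in high dimensions. *NeurIPS*.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Ollier, E. and Viallon, V. (2017). Regression modelling on stratified data with the lasso. *Biometrika*, 104.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *JASA*, 106.

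Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *JASA*, 118.

Tian, Y., Li, M., and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11.

# Supplement

## A Notations

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Assumption 1 gives $\tau^2\le a^2/\log p$ and $\varepsilon\le a$, as well as $\varepsilon^2\le2\log p/N$.

Let $z^{(k)}$ be the least squares estimator in task $k$. These vectors are independent, with

$$z^{(k)}\sim\mathcal N\big(\beta+\delta^{(k)},\ \hat\Sigma_k^{-1}/n_k\big).$$

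Up to an additive constant, which we drop, the $k$-th loss in (1) is $\frac{w_k}2\|\hat\Sigma_k^{1/2}(z^{(k)}-b-d^{(k)})\|_2^2$. Here $w_0=1$ and $d^{(0)}=0$. Let $F(b)$ be the minimum of the resulting objective over $d^{(1)},\dots,d^{(K)}$. The solutions are the minimizers of $F$.

## B Technical Details for the Lower Bounds

### B.1 Proof of Proposition 1

For $1\le r\le\sqrt p$, there is a family of $r$-subsets $S\subset\{1,\dots,p\}$ with pairwise symmetric differences at least $r/2$ and log-cardinality $\gtrsim r\log p$ (Massart, 2007, Lemma 4.10). Take $\beta=t\mathbf 1_S$ in the following two families, where $c$ is a small constant.

1. All contrasts are zero, $r=s$ and $t=c\sqrt{\log p/N}$.
2. All contrasts equal $-\beta$, $t=(ca)\wedge h$ and $r=s\wedge\lfloor h/t\rfloor$.

Both families lie in $\Theta(s,h)$. Within each, the pairwise Kullback–Leibler divergences are at most $2c^2r\log p$. By Fano's inequality, at some member the squared error is $\gtrsim rt^2$ with probability at least $1/2$. The two families give the two terms of $R^*$, and we use the larger one. ∎

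### B.2 Proof of Theorem 1

**Step 1: The instance.** Take $C_0=3.2\times10^5$ and set

$$M=10^{-4}\Lambda/h,\qquad r=\lfloor h/M\rfloor,\qquad v=M\sqrt{r/s}.$$

Then $M\ge32a$, $r\ge8000h^2/\Lambda$ and $h/2\le rM\le h$. Since $(T/h)^5=sa^2\tau^4/h$, we have $hM^5\le10^{-10}sa^2\tau^4$. Together with $v^2\le hM/s$, this gives

$$v\le10^{-5}a\tau^2/M^2\le10^{-5}a.$$

In particular $r/s=v^2/M^2\le1/2$.

Give every source the same parameter $\omega=\beta+\delta^{(k)}$, where

$$(\beta_j,\omega_j)=\begin{cases}(M,0),&j\le r,\\ (v,v),&r<j\le s,\\ (0,0),&j>s.\end{cases}$$

This parameter lies in $\Theta(s,h)$, and its contrasts are $r$-sparse.

**Step 2: Independent coordinates.** Let $\mathbb P^\circ$ be the law of $(z^{(0)},\dots,z^{(K)})$ with each covariance replaced by $I/n_k$. Since $x-1-\log x\le(x-1)^2$ for $|x-1|\le1/2$, its divergence from the true law is at most $(K+1)p\eta^2/2$. By Pinsker's inequality, the total variation distance is at most $\eta\sqrt{Kp}\le1/(9\sqrt p)$. The solutions depend on the responses only through the $z^{(k)}$, so we may work under $\mathbb P^\circ$ at this cost.

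Let $E$ be the event that every $z_j^{(k)}$ is within $M/8$ of its mean. Since $M/8\ge4a$, we have $\mathbb P^\circ(E^c)\le2p(K+1)p^{-8}$. This probability and the total variation cost sum to at most $p^{-1/2}$. Neither depends on the configuration.

**Step 3: A separable objective.** Fix a monotone configuration and put

$$Q_k(u)=\min_{d\in\mathbb R}\Big\{\frac{w_k}2(u-d)^2+P_k(d)\Big\},\qquad H=\max_{k\ge1}Q_k(M/4).$$

Each $Q_k$ is even, continuous, nonnegative and zero at zero. Replacing $d$ by $\theta d$ shows that $Q_k(\theta u)\le Q_k(u)$ for $0\le\theta\le1$, so $Q_k$ is nondecreasing on $[0,\infty)$. Define

$$f_j(b)=\tfrac12(z_j^{(0)}-b)^2+P_0(b)+\sum_{k=1}^KQ_k(z_j^{(k)}-b),\qquad F^\circ(b)=\sum_jf_j(b_j).$$

The penalties are nonnegative, so Assumption 3 gives $(1-\eta)F^\circ\le F\le(1+\eta)F^\circ$. Every solution therefore satisfies $F^\circ(\hat\beta)\le\min F^\circ+3\eta F^\circ(0)$. On $E$ we have $F^\circ(0)\le p(M^2+KH)$. Hence, on $E$,

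$$f_j(\hat\beta_j)\le\min f_j+\zeta\quad\text{for all }j,\qquad\zeta:=3\eta p(M^2+KH).\tag{3}$$

If $H\le2M^2$, then $\zeta\le M^2/s\le v^2\le av/32$. If $H>2M^2$, then $\zeta\le H/2$. Lemma 1 below applies in both cases.

**Step 4: Counting errors.** Under $\mathbb P^\circ$ the functions $f_j$ are independent. One of the alternatives (A), (B), (C) of Lemma 1 holds. Count the coordinates of the corresponding type at which its event occurs.

This count is binomial. Its mean is at least $s/200$ in cases (A) and (B), and at least $r/100$ in case (C). By the Chernoff bound, it is at least half its mean, except with probability $e^{-r/800}\le\exp(-10h^2/\Lambda)$.

By (3), each counted coordinate has error at least $v/4$ in cases (A) and (B), and at least $M/2$ in case (C). Thus

$$\|\hat\beta-\beta\|_2^2\ge\min\Big\{\frac s{400}\cdot\frac{v^2}{16},\ \frac r{200}\cdot\frac{M^2}4\Big\}=\frac{rM^2}{6400}\ge\frac{10^{-4}\Lambda}{12800}.$$

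A union bound over $\mathcal C$ completes the proof. ∎

### B.3 Lemma

**Lemma 1.** *Let $P,Q_1,\dots,Q_K:\mathbb R\to[0,\infty)$ be even, nondecreasing on $[0,\infty)$ and zero at zero. Let $P$ be lower semicontinuous and each $Q_k$ continuous. Put*

$$f(b)=\tfrac12(y-b)^2+P(b)+\sum_kQ_k(z_k-b),\qquad\mathcal M=\{b:f(b)\le\min f+\zeta\}.$$

*Under $\mathbb P_{\theta,\omega}$, let $y\sim\mathcal N(\theta,1/n)$ and $z_k\sim\mathcal N(\omega,\tau^2)$ be independent. Suppose Assumption 1 holds, $M\ge32a$ and $0<v\le10^{-5}a\tau^2/M^2$. With $H=\max_kQ_k(M/4)$, suppose that either*

*(i) $0\le\zeta\le av/32$, or (ii) $H>2M^2$ and $0\le\zeta\le H/2$.*

*Then at least one of the following holds:*

- *(A) $\mathbb P_{0,0}(\mathcal M\cap[-v/4,v/4]=\emptyset)\ge p^{-1/2}$;*
- *(B) $\mathbb P_{v,v}(\mathcal M\cap[3v/4,5v/4]=\emptyset)\ge0.01$;*
- *(C) $\mathbb P_{M,0}(\mathcal M\cap[M/2,\infty)=\emptyset)\ge0.01$.*

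*Proof.* Suppose all three fail.

**Step 1: The well is shallow.** Put $H_k=Q_k(M/4)$ and $\bar Q_k(x)=Q_k(|x|\wedge M/4)$. Define the depth

$$W(u)=\sum_k\{H_k-\bar Q_k(z_k-u)\},$$

whose summands are nonnegative.

Since (C) fails, the following hold together with $\mathbb P_{M,0}$-probability at least $0.98$: $|y-M|\le M/8$, $\max_k|z_k|\le M/8$, and some $b\ge M/2$ lies in $\mathcal M$. For $|u|\le M/8$ we then have $P(b)\ge P(u)$, $Q_k(z_k-b)\ge H_k$ and $Q_k(z_k-u)=\bar Q_k(z_k-u)$. So $f(b)\le f(u)+\zeta$ implies

$$W(u)\le\tfrac12(y-u)^2+\zeta\le M^2+\zeta .$$

Taking $u=z_k$ gives the deterministic bound $H_k\le M^2+\zeta$ for every $k$. This contradicts (ii). Hence (i) holds, $H_k\le2M^2$, and the event

$$\mathcal G=\Big\{\max_k|z_k|\le M/8,\ \sup_{|u|\le M/8}W(u)\le2M^2\Big\}$$

has probability at least $0.98$ when the $z_k$ are i.i.d. $\mathcal N(0,\tau^2)$. This event does not involve $y$.

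The summands of $W(0)$ are independent and lie in $[0,2M^2]$, so $\operatorname{Var}W(0)\le2M^2\,\mathbb EW(0)$. If $\mathbb EW(0)>8M^2$, Chebyshev's inequality would give $\mathbb P(W(0)\le2M^2)<4/9$. Therefore

$$\mathbb EW(0)\le8M^2.\tag{4}$$

**Step 2: A coupling.** Let $z_k$ be i.i.d. $\mathcal N(0,\tau^2)$, with density $\varphi$. Independently for each $k$, set $\tilde z_k=v-z_k$ with probability

$$\pi(z_k)=\Big(1-\frac{\varphi(z_k-v)}{\varphi(z_k)}\Big)_+\le\frac{v\,(v/2-z_k)_+}{\tau^2},$$

and set $\tilde z_k=z_k$ otherwise. The unreflected part of $\tilde z_k$ has density $\varphi(x)\wedge\varphi(x-v)$, and the reflected part has density $(\varphi(x-v)-\varphi(x))_+$. So $\tilde z_k\sim\mathcal N(v,\tau^2)$. The first density is symmetric about $v/2$, so $(v-\tilde z,v-z)$ has the same law as $(z,\tilde z)$.

Independently, draw $y$ from $\mathcal N(0,1/n)$ conditioned on $y\ge a/2$. Draw $\tilde y$ from $\mathcal N(v,1/n)$ conditioned on $\tilde y\le v$. For large $p$, these conditioning events have probabilities at least $p^{-1/4}$ and $1/2$.

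Let $\tilde f$ be the objective built from $(\tilde y,\tilde z)$. Let $\hat b$ be the smallest minimizer of $f$ on $[-v/4,v/4]$, and $\tilde b$ that of $\tilde f$ on $[3v/4,5v/4]$. Since (A) and (B) fail, with probability at least $1-p^{-1/4}-0.02\ge0.97$,

$$f(\hat b)\le f(\tilde b)+\zeta\qquad\text{and}\qquad\tilde f(\tilde b)\le\tilde f(\hat b)+\zeta .$$

When we add these inequalities, the penalty $P$ cancels:

$$\frac{av}8\le(y-\tilde y)(\tilde b-\hat b)\le\Xi+\tilde\Xi+2\zeta,\tag{5}$$

where

$$\Xi=\sum_k\{Q_k(\tilde z_k-\hat b)-Q_k(z_k-\hat b)\},\qquad\tilde\Xi=\sum_k\{Q_k(z_k-\tilde b)-Q_k(\tilde z_k-\tilde b)\}.$$

**Step 3: Bounding $\Xi$ by the depth.** Reflection occurs only when $z_k<v/2$, and $\hat b<v/2$. It therefore moves $z_k$ away from $\hat b$, so every summand of $\Xi$ is nonnegative. On $\mathcal G$, all arguments have magnitude at most $M/4$, and we may replace $Q_k$ by $\bar Q_k$.

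Condition on $(y,z)$, which fixes $\hat b$. There are two kinds of sources.

- If $|z_k|\le4v$, then $\pi(z_k)\le5v^2/\tau^2$, and the summand is at most $H_k-\bar Q_k(z_k-\hat b)$.
- If $|z_k|>4v$, then $\pi(z_k)\le2v|z_k|/\tau^2$, and the summand is at most $\bar Q_k(|z_k|+2v)-\bar Q_k(|z_k|-2v)$.

An unreflected source contributes zero. So on $\mathcal G$,

$$\mathbb E[\Xi\mid y,z]\le\frac{5v^2}{\tau^2}W(\hat b)+\frac{2v}{\tau^2}V,$$

where

$$V=\sum_{k:|z_k|>4v}|z_k|\big\{\bar Q_k(|z_k|+2v)-\bar Q_k(|z_k|-2v)\big\}.$$

By monotonicity, $\bar Q_k(x)=\nu_k([0,|x|])$ for a finite, atomless, *nonnegative* measure $\nu_k$. Let $\chi$ be the density of $|z_k|$ and $G$ its distribution function. By Fubini's theorem,

$$\mathbb EW(0)=\sum_k\int G(t)\,\nu_k(dt),\qquad\mathbb EV=\sum_k\int\Big(\int_{x>4v,\ |x-t|\le2v}x\chi(x)\,dx\Big)\nu_k(dt).$$

In the inner integral, $x\le t+2v<t+x/2$, so $x<2t$. Since $\chi$ is decreasing,

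$$x\chi(x)\le G(x)\le G(2t)\le2G(t).$$

Hence $\mathbb EV\le8v\,\mathbb EW(0)\le64vM^2$ by (4). It follows that $\mathbb E[\Xi\mathbf 1_{\mathcal G}]\le138v^2M^2/\tau^2$. By Markov's inequality,

$$\mathbb P\big(\Xi>1380v^2M^2/\tau^2\big)\le0.02+0.1 .$$

**Step 4: Conclusion.** Step 3 used only that $\hat b\in[-v/4,v/4]$ is a function of $z$ and an independent variable. Replacing $(z,\tilde z,\hat b)$ by $(v-\tilde z,v-z,v-\tilde b)$ turns $\Xi$ into $\tilde\Xi$. So $\tilde\Xi$ obeys the same tail bound.

With positive probability, (5) and both bounds hold together. Since $2\zeta\le av/16$, we obtain

$$a\le16\cdot2760\,vM^2/\tau^2\le0.45a,$$

a contradiction. ∎

## C Technical Details for the Upper Bounds

### C.1 Proofs of Theorems 2 and 3

Let $\rho$ be either function in Definition 2. Its derivative is odd, $w$-Lipschitz and bounded by $w\mu$. Put

$$e=X^{(0)\top}\xi^{(0)}/n,\qquad x_{kj}=z_j^{(k)}-\beta_j-\delta_j^{(k)},\qquad\Delta_j=\frac1K\sum_{k=1}^K|\delta_j^{(k)}|.$$

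Then $\sum_j\Delta_j\le h$ and $\sum_j\Delta_j^2\le h^2$.

**The noise event.** The variable $e_j$ is centered Gaussian with variance at most $2/n$. For fixed $j$, the $x_{kj}$ are independent centered Gaussians with variances at most $2\tau^2$. Gaussian concentration for Lipschitz functions and a union bound show that, with probability at least $1-5/p$, for all $j$,

$$|e_j|\le3a,\qquad\frac1K\sum_k|x_{kj}|\le2\tau+3\varepsilon,\qquad\Big|\frac1K\sum_k\rho'(x_{kj})\Big|\le3w\varepsilon.\tag{6}$$

Indeed, each of the five one-sided bounds fails with probability at most $p^{-9/4}$. We work on this event.

**Reduction to coordinates.** Since $\hat\Sigma_k\succeq I/2$ and $\rho$ is $w\mu$-Lipschitz, every $x\in\mathbb R^p$ satisfies

$$0\le\sum_j\rho(x_j)-\min_d\Big\{\frac{Kw_k}2\|\hat\Sigma_k^{1/2}(x-d)\|_2^2+\sum_j\rho(d_j)\Big\}\le\frac{p(w\mu)^2}{Kw_k}=\varepsilon^2.$$

Hence, up to a constant and an error in $[-\varepsilon^2,0]$,

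$$F(\beta+u)=\tfrac12u^\top\hat\Sigma_0u+\sum_j\phi_j(u_j),\tag{7}$$

where

$$\phi_j(u)=\frac1K\sum_k\rho(x_{kj}+\delta_j^{(k)}-u)-e_ju+\lambda|\beta_j+u|.$$

Define $D_j=\inf_u\{u^2+\phi_j(u)-\min\phi_j\}$. Compare $\hat\beta$ with an arbitrary point in (7), using $I/2\preceq\hat\Sigma_0\preceq2I$. Optimizing over that point gives

$$\tfrac14\|\hat\beta-\beta\|_2^2\le\sum_jD_j+\varepsilon^2.\tag{8}$$

Lemma 2 below bounds each $D_j$.

*Proof of Theorem 3.* Here $a/\kappa=\varepsilon$ and $\mu\le600a\le A$. Parts (a) and (b) of Lemma 2 give

$$D_j\lesssim\varepsilon^2\mathbf 1\{\beta_j\ne0\}+\min\{\Delta_j^2,\ a\Delta_j\}.$$

Sum over $j$ and apply (8). ∎

*Proof of Theorem 2.* We use whichever of three monotone configurations has the smallest bound.

1. Take $w_k=0$ for $k\ge1$ and $P_0(t)=3a|t|$. With $u=\hat\beta-\beta$, comparison with $\beta$ gives $\|u\|_2^2/4\le6a\sqrt s\|u\|_2$. The squared error is $\lesssim sa^2$.

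2. Use $\rho_{\rm mon}$ with $\kappa=a/\varepsilon$, $\mu=300(\tau+\varepsilon+h)$ and $A=900a$. Lemma 2(a) applies to every coordinate. The squared error is $\lesssim s\varepsilon^2+h^2$.

3. If $h\tau\le sa^2$, use $\rho_{\rm mon}$ with
$$\kappa=\frac a\varepsilon\wedge\Big(\frac{sa^2}{h\tau}\Big)^{2/5},\qquad\mu=300(\tau+a/\kappa),\qquad A=900(a+\sqrt\kappa\,\tau).$$
Then (2) holds and $\mu^2\le\kappa\mu^2\le A^2$. By parts (a) and (c) of Lemma 2, the squared error is
$$\lesssim sa^2/\kappa^2+Ah\lesssim s\varepsilon^2+ha+T.$$

If $h\tau>sa^2$, then $T>sa^2$ and the third configuration is not needed. ∎

*Details for Remark 2.* For $u>\mu$ we have $\rho''(u)\le\kappa<w$. So $t(u)=u-\rho'(u)/w$ increases from $0$ to $\infty$ on $[\mu,\infty)$. Define an even function $P$ by $P(0)=0$ and $P'(t(u))=\rho'(u)$.

Since $t(u)+P'(t(u))/w=u$, the function $d\mapsto\frac w2(u-d)^2+P(d)$ is convex. Its minimizer is $0$ for $0\le u\le\mu$ and $t(u)$ for $u>\mu$. Its minimum value has derivative $\rho'(u)$ in $u$, and so equals $\rho(u)$. In particular $P\ge\rho\ge0$.

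Thus, if $\hat\Sigma_k=I$ for $k\ge1$, the choice $w_k=w/K$, $P_k=P/K$ gives (7) with no error. For $\rho_{\rm mon}$,

$$P'(t)=A+\kappa\mu\Big(1-\frac t{2\mu-A/w}\Big)_+\qquad(t>0),$$

which is the derivative of a Lasso penalty plus an MCP.

### C.2 Lemma

**Lemma 2.** *Suppose (2) and (6) hold.*

- *(a) For either penalty, if $\Delta_j\le\mu/100$, then $D_j\lesssim\Delta_j^2+(a/\kappa)^2\mathbf 1\{\beta_j\ne0\}$.*
- *(b) For $\rho_{\rm osc}$, if $\Delta_j>\mu/100$ and $\mu\le A$, then $D_j\lesssim\min\{\Delta_j^2,A\Delta_j\}$.*
- *(c) For $\rho_{\rm mon}$, if $\Delta_j>\mu/100$ and $\kappa\mu^2\le A^2$, then $D_j\lesssim A\Delta_j$.*

*Proof.* Fix $j$ and drop it from $\phi_j$, $\Delta_j$ and $D_j$. Put

$$t_k=x_{kj}+\delta_j^{(k)},\qquad\bar t=\frac1K\sum_k|t_k|,\qquad g(u)=\frac1K\sum_k\rho(t_k-u).$$

By (2) and (6), $\bar t\le\mu/100+\Delta$. The function $\phi-g$ is Lipschitz with constant

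$$3a+\lambda\le9a+A/100\le A/50 .$$

So $\phi$ is coercive and has a minimizer $\bar u$, and $D\le\bar u^2$. We will use that $\Gamma$ is convex and $1$-Lipschitz, and that $\Omega$ is $\mu$-Lipschitz with values in $[0,\mu^2]$.

**(a)** Here $\bar t\le\mu/50$. We first show that $|\bar u|<\mu/2$.

For $\rho_{\rm osc}$ and $u\ge3\mu$, the wave takes the same values at $u$ and $u-4\mu$. Also $\Gamma(u)-\Gamma(u-4\mu)\ge2\mu$. Hence

$$\phi(u)-\phi(u-4\mu)\ge A(2\mu-2\bar t)-4\mu A/50>0 .$$

With the symmetric argument, this gives $|\bar u|<3\mu$.

Now let $|u|\ge\mu/2$, and for $\rho_{\rm osc}$ let also $|u|\le3\mu$. The wave contributes at least $\kappa(\mu^2/8-2\mu\bar t)\ge0$ to $g(u)-g(0)$. Since $\Gamma(u)\ge|u|/4$,

$$\phi(u)-\phi(0)\ge A(|u|/4-\mu/25)-A|u|/50>0 .$$

Therefore $|\bar u|<\mu/2$ for both penalties.

At least a fraction $24/25$ of the $t_k$ satisfy $|t_k|\le\mu/2$. We have $\rho''=w$ on $(-\mu,\mu)$ and $\rho''\ge-w$ almost everywhere. So $g''\ge w/2$ almost everywhere on $(-\mu/2,\mu/2)$. Also $|g'(0)|\le3w\varepsilon+w\Delta$ by (6).

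Suppose $\bar u>0$; the other sign is symmetric. Optimality gives $g'(\bar u)=e_j-\lambda\sigma$ for some $\sigma\in[-1,1]$, with $\sigma=1$ if $\beta_j=0$. Hence $w\bar u/2\le w\Delta+\lambda(1-\sigma)$. Since $\lambda/w\le6a/\kappa$,

$$|\bar u|\le2\Delta+24(a/\kappa)\mathbf 1\{\beta_j\ne0\}.$$

**(b)** Here $\bar t\le2\Delta$, so at least nine tenths of the $t_k$ satisfy $|t_k|\le20\Delta$. Let $u\ge20\Delta+5\mu$. For these $k$ we have $\Gamma(u-t_k)-\Gamma(u-4\mu-t_k)=4\mu$, and for the others this difference is at least $-4\mu$. By periodicity,

$$\phi(u)-\phi(u-4\mu)\ge4\mu A(0.9-0.1-0.02)>0 .$$

With the symmetric argument, $|\bar u|\le20\Delta+5\mu\le520\Delta$. So $D\lesssim\Delta^2$.

Next choose $u^*\in[-2\mu,2\mu]$ congruent to $\bar u$ modulo $4\mu$. By periodicity, $\phi(u^*)-\phi(\bar u)\le2A|u^*-\bar u|\lesssim A\Delta$. Also $(u^*)^2\le4\mu^2\lesssim A\Delta$. Hence $D\lesssim A\Delta$.

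**(c)** Again $\bar t\le2\Delta$. Suppose $|\bar u|>400\Delta$, so that $|\bar u|>4\mu$.

If $|t_k|\le|\bar u|/4$, monotonicity gives $\rho(t_k-\bar u)-\rho(t_k)\ge A|\bar u|/2$. The other sources form a fraction at most $8\Delta/|\bar u|\le1/50$, and for them this difference is at least $-A|\bar u|-\kappa\mu^2$. Therefore

$$0\ge\phi(\bar u)-\phi(0)\ge(0.49-0.02-0.02)A|\bar u|-8A^2\Delta/|\bar u|,$$

which gives $\bar u^2\le18A\Delta$. In all cases, then, $|\bar u|\le400\Delta+5\sqrt{A\Delta}$.

If $\Delta\le A$, then $D\le\bar u^2\lesssim A\Delta$. If $\Delta>A$, then

$$D\le\phi(0)-\phi(\bar u)\le2A|\bar u|+\kappa\mu^2\lesssim A\Delta.\qquad∎$$

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1

We have $R^{\rm mon}\le R^*+(sa^2\wedge\Lambda)$. If $\Lambda<C_0ha$, the last term is at most $C_0R^*$. Otherwise Theorem 1 applies. So Proposition 1 and Theorem 1 give both lower bounds on the risk. Theorems 2 and 3 and the target-only Lasso give the upper bounds.

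For the ratio, put

$$t=\frac ha,\qquad S=\frac{sn^2}{m^2\log^2p}\le s,\qquad J=\frac{Nn}{m^2\log^2p}\asymp\frac{Kn}{m\log^2p}.$$

Then $T=a^2S^{1/5}t^{4/5}$ and $s\log p/N=a^2S/J$. The ratio equals $1$ unless $1\le t\le s$. In that range,

$$\frac{R^{\rm mon}}{R^*}\asymp1+\frac{t^2\wedge S^{1/5}t^{4/5}}{S/J+t}.$$

The numerator is at most $(t^2)^{1/6}(S^{1/5}t^{4/5})^{5/6}=S^{1/6}t$. It is also at most $J^{1/5}(S/J)^{1/5}t^{4/5}\le J^{1/5}(S/J+t)$. So the fraction is at most $S^{1/6}\wedge J^{1/5}$. If $S,J\ge1$, the choice $t=S^{1/6}\vee(S/J)$ attains at least half of this value. ∎

### D.2 Proof of Corollary 2

Let $q=s^2$, and set all parameters to zero outside the first $q$ coordinates. By the support condition, (1) splits into separate problems for the two blocks of coordinates. The first block of any solution is thus a solution of the $q$-dimensional problem.

For $n\ge q$ independent, centered, isotropic sub-Gaussian rows in $\mathbb R^q$, we have $\|\hat\Sigma-I\|_{\rm op}\le C\sqrt{q/n}$ with probability at least $1-2e^{-q}$, where $C$ depends only on the sub-Gaussian norm (Vershynin, 2018, Theorem 4.6.1). Here $C\sqrt{q/n}=Cs^{-9/2}$, while $1/(9sqK)=s^{-4}/9$. So Assumptions 1 and 3 hold in dimension $q$ with probability tending to one.

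In this dimension, $T=(\log q)^{1/5}s^{1/3}/n\ge h^2$, so $\Lambda=h^2=s^{1/3}/n$. Also $\Lambda/(ha)=s^{1/6}/\sqrt{\log q}\to\infty$. The instance in Theorem 1 does not depend on the designs, so we may apply that theorem conditionally on them. The total failure probability is at most $1/s+e^{-10}+o(1)$, which is below $0.01$ for large $s$. ∎
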